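\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hE}{\widehat{\mathbb{E}}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\hQ}{\widehat{Q}}
\newcommand{\hpi}{\widehat{\pi}}
\newcommand{\hw}{\widehat{w}}
\newcommand{\Ber}{\mathrm{Ber}}
\allowdisplaybreaks

\title{Offline Robust Reinforcement Learning from\\ Realizability and Single-Policy Coverage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
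Offline robust reinforcement learning (RL) uses data from one nominal model to learn a policy that performs well on all nearby models. Model-free guarantees with general function approximation have relied on completeness: the function classes must represent the robust Bellman update, and its dual variable, for every candidate value function. We determine, for the standard divergences, when this can be replaced by realizability. For total variation uncertainty, it suffices that three classes contain one correct function each: the optimal robust Q-function, its dual variable, and the density ratio of the optimal policy under the nominal model. No other policy or model needs to be covered. As in non-robust RL, the optimal policy must be stable, through an action gap or entropy regularization. Our error bound is optimal in the sample size, the coverage coefficient and the stability parameter. For the Cressie--Read divergences of order $\alpha$ we prove a dichotomy. If $\alpha<1$, as for Hellinger and likelihood sets, realizability gives polynomial sample complexity. If $\alpha\ge1$, as for Kullback--Leibler and chi-square sets, exponentially many samples in the horizon are necessary, even when the data cover every policy under every model in the uncertainty set.
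\end{abstract}

\section{Introduction}

A policy trained on logged data is usually deployed in an environment that differs from the one that produced the data. The robust Markov decision process (RMDP) \citep{iyengar,nilim} accounts for this by scoring a policy on the worst model in an uncertainty set around the nominal one. \citet{rfqi} showed that RMDPs with very large state spaces can be learned from nominal offline data. Their Robust Fitted Q-Iteration (RFQI) handles total variation (TV) sets. It requires data that cover \emph{every} policy, a value class that represents the robust Bellman update of \emph{every} one of its members, and a dual class that represents the dual variable of \emph{every} such member. They left three problems open: weakening the assumptions, proving lower bounds, and treating the Kullback--Leibler (KL) and chi-square divergences.

Completeness assumptions are much stronger than the realizability assumption of supervised learning, and adding one function to a class can destroy them. This paper asks whether robust RL is possible when the classes and the data are only required to be adequate for the \emph{optimal solution}.

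\textbf{Offline RL:} Without robustness, this question is well studied. Value realizability and coverage are not enough \citep{foster}. They become enough once a second class contains the density ratio of the optimal policy, provided that the problem is regularized \citep{zhan,uehara} or has an action gap \citep{chenjiang}. One can also do without regularization or a gap if the value function of every candidate policy is realizable \citep{jianghuang}. These results use the linearity of the Bellman equation of a fixed policy, often through the linear program of the MDP.

\textbf{Robust RL:} Guarantees under partial coverage are known for tabular RMDPs \citep{shichi} and for classes that contain the entire transition model \citep{blanchet}. They ask that the optimal policy be covered under all models in the uncertainty set. The model-free works closest to ours are RFQI and its extensions to divergence penalties and online data \citep{panaganti24,ghosh}, which keep completeness. We know of no earlier guarantee for offline robust policy learning with general function approximation that assumes neither completeness nor a realizable model. Appendix~\ref{app:related} gives further references.

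\textbf{Challenges and Our Contributions:} The non-robust arguments meet three obstacles.\\
$(i)$ A density ratio controls an average of Bellman errors. Errors of opposite signs cancel in the average, while the adversary can select the harmful ones.\\
$(ii)$ The robust Bellman operator is in general neither convex nor concave \citep{gcp}, so the saddle point of the linear program is lost.\\
$(iii)$ The learned policy faces its own worst-case model. Its value function, dual variable and occupancy need not lie in any of our classes.

We obtain the following results.
\begin{itemize}
\item For TV sets, realizability and \emph{nominal} coverage of a single stable policy suffice (Theorem~\ref{thm:tv}), and the rate is tight apart from horizon and logarithmic factors (Proposition~\ref{prop:tight}). Stability can be dropped if all candidate policies have realizable values (Theorem~\ref{thm:pess}).
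\item For Cressie--Read sets of order $\alpha<1$, it suffices to cover one policy under one worst-case model (Theorem~\ref{thm:cr}).
\item For every order $\alpha\ge1$, realizability is insufficient: the sample complexity is exponential in the horizon even under full coverage (Theorem~\ref{thm:hard}).
\end{itemize}
The results are statistical. Our algorithms enumerate the function classes.

\textbf{Notations:} We write $x_+=\max\{x,0\}$ and $x\wedge y=\min\{x,y\}$. For a measure $p$, $p[\psi]=\sum_xp(x)\psi(x)$. The Hellinger distance is given by $h^2(p,p')=\sum_x(\sqrt{p(x)}-\sqrt{p'(x)})^2$. For a function $u$ of states and actions, $u(s,\pi)=\sum_a\pi(a|s)u(s,a)$ and $u^2(s,\pi)=\sum_a\pi(a|s)u(s,a)^2$. The symbol $\lesssim$ hides universal constants.

\section{Preliminaries}

Let $\cS$ and $\cA$ be finite sets of any size. The available actions may depend on the state. The reward $r(s,a)\in[0,1]$, the discount $\gamma\in(0,1)$ and the initial distribution $d_0$ are known, and $H=1/(1-\gamma)$. Policies are stationary and may be randomized. The normalized discounted state-action occupancy of $\pi$ under a model $P$ is $d^{\pi,P}$. Its state marginal $\bar d^{\pi,P}$ satisfies the flow equation
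\begin{equation}\label{eq:flow}
\bar d^{\pi,P}[\psi]=(1-\gamma)d_0[\psi]+\gamma\,\E_{(s,a)\sim d^{\pi,P}}P_{s,a}[\psi].
\end{equation}
We omit $P$ when it is the nominal model $P^o$.

\textbf{Robust Markov Decision Process:} The uncertainty set is $\cP=\otimes_{s,a}\cP_{s,a}$, where $\cP_{s,a}=\{p:D(p,P^o_{s,a})\le\rho\}$. Here $D$ is either the TV distance, with $\rho\in[0,1]$, or the Cressie--Read divergence of order $\alpha\in\mathbb R$, with $\rho\in(0,1]$:
\[
D_\alpha(p,p^o)=\sum_{s:\,p^o(s)>0}p^o(s)\,\varphi\Big(\frac{p(s)}{p^o(s)}\Big),\qquad \varphi(t)=\frac{t^\alpha-1}{\alpha(\alpha-1)}.
\]
We take $\varphi(t)=-\log t$ for $\alpha=0$ and $\varphi(t)=t\log t$ for $\alpha=1$. For $\alpha\ge1$ the divergence is infinite unless $p\ll p^o$. The orders $0$, $\frac12$, $1$ and $2$ give the likelihood, Hellinger, KL and chi-square sets. Put $\sigma_{s,a}(V)=\min_{p\in\cP_{s,a}}p[V]$.

\textbf{Regularization:} We allow a known continuous bonus $\Omega(s,p)\in[0,1]$ for playing the action distribution $p$ at $s$, and abbreviate $\Omega(s,\pi(\cdot|s))$ to $\Omega(s,\pi)$. The usual RMDP has $\Omega=0$. The robust values of $\pi$ are the solution of \citep{iyengar}
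\[
Q^\pi(s,a)=r(s,a)+\gamma\sigma_{s,a}(V^\pi),\qquad V^\pi(s)=Q^\pi(s,\pi)+\Omega(s,\pi),
\]
and $J^\pi=d_0[V^\pi]$. For any $Q$, let $V_Q(s)=\max_p\{p[Q(s,\cdot)]+\Omega(s,p)\}$ and let $\pi_Q(\cdot|s)$ be a fixed maximizer. The robust Bellman operator $Q\mapsto r+\gamma\sigma(V_Q)$ is a monotone contraction with fixed point $Q^*$. The policy $\pi^*=\pi_{Q^*}$ is optimal: $V^*:=V_{Q^*}=V^{\pi^*}\ge V^\pi$ for all $\pi$. All Q-functions lie in $[0,2H-1]$ and all value functions in $[0,2H]$. We fix a worst-case model $P^*\in\cP$, meaning that $P^*_{s,a}[V^*]=\sigma_{s,a}(V^*)$ for all $(s,a)$.

\section{Offline Robust Reinforcement Learning under Realizability}

The learner receives $N$ independent triples $(s,a,s')$ with $(s,a)\sim\mu$ and $s'\sim P^o_{s,a}$. It knows neither $\mu$ nor $P^o$. We write $\E$ for the expectation over one triple and $\hE$ for the sample average. Inside them, functions shown without arguments are evaluated at $(s,a)$. We keep one assumption of \citet{rfqi}.

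\begin{assumption}[Fail-state]\label{as:fail}
There is a known state $s_f$ with one action, zero reward and zero bonus. It is absorbing under $P^o$, and its transition is not subject to uncertainty.
\end{assumption}

The learner has three finite classes. The class $\cF$ contains functions $\cS\times\cA\to[0,2H-1]$ that vanish at $s_f$. The class $\cG$ contains functions from $\cS\times\cA$ to the dual variables of Section~\ref{sec:dual}. The class $\cW$ contains functions $\cS\times\cA\to[0,C]$, where $C\ge1$.

\begin{assumption}[Realizability]\label{as:real}
$Q^*\in\cF$, and $\cG$ contains a dual function $g^*$ of $V^*$.
\end{assumption}

\begin{assumption}[Single-policy coverage]\label{as:cov}
Some $w^*\in\cW$ satisfies \textup{(a)} $w^*\mu=d^{\pi^*,P^o}$, or \textup{(b)} $w^*\mu=d^{\pi^*,P^*}$. Each result specifies the version it uses.
\end{assumption}

For $\tau\in(0,1]$, call $Q$ \emph{$\tau$-stable} if for all states $s$ and action distributions $p$,
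\[
V_Q(s)-p[Q(s,\cdot)]-\Omega(s,p)\ge\tau h^2(p,\pi_Q(\cdot|s)).
\]

\begin{assumption}[Stability]\label{as:stab}
$Q^*$ is $\tau$-stable.
\end{assumption}

If $\Omega=0$ and $Q^*$ has an action gap of $2\tau$, stability follows from $h^2(p,\delta_a)\le2(1-p(a))$. If $\Omega$ is $\tau$ times the entropy, with $\tau\log|\cA|\le1$, then \emph{every} $Q$ is $\tau$-stable, because the left side equals $\tau\,\mathrm{KL}(p\|\pi_Q(\cdot|s))$.

RFQI needs neither $\cW$ nor stability, so our assumptions are not a subset of its assumptions. However, neither addition can simply be deleted, even when $\rho=0$. For $\cW$ this is the theorem of \citet{foster}, and for stability it is Proposition~\ref{prop:tight}.

\section{Certified Robust Q-Selection: Algorithm and Main Results}

Throughout, $\delta\in(0,1)$, $L=\log(6|\cF|^2|\cG||\cW|^2/\delta)$ and $\xi=CL/N$.

\subsection{Dual Form of the Robust Bellman Operator}\label{sec:dual}

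Define the dual loss by
\begin{align*}
\text{TV:}\quad&\ell(g,v)=(v\wedge g)-\rho g,&&g\in[0,2H],\\
D_\alpha:\quad&\ell(g,v)=\inf_{t\ge0}\{t(v+\eta)+\lambda\varphi(t)\}-\eta-\lambda\rho,&&g=(\lambda,\eta).
\end{align*}
For $\alpha<1$ the pair $g$ ranges over $[0,\Lambda]^2$, where $\Lambda=4H(1+\varphi(1/2))/\rho$. For $\alpha\ge1$ it ranges over $[0,\infty)\times\mathbb R$. The following duality is standard \citep{shapiro,rfqi}.

\begin{proposition}\label{prop:dual}
If $V:\cS\to[0,2H]$ and $V(s_f)=0$, then $\sigma_{s,a}(V)=\max_g\E_{s'\sim P^o_{s,a}}\ell(g,V(s'))$.
\end{proposition}

A \emph{dual function of $V$} assigns a maximizer to each $(s,a)$. The TV loss satisfies
\begin{equation}\label{eq:lip}
\ell(g,v)-\ell(g,v')\le(v-v')_+.
\end{equation}

\subsection{Three Tests for Total Variation Sets}

Without completeness we cannot fit Bellman updates. Instead, each candidate must answer challenges from all other members of the classes. The true solution answers every challenge, and any candidate that answers the challenges of the true solution is close to it.

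\textbf{The value is not too low.} A pair $(Q,V)$ passes the first test if, for all $(Q',g,w)\in\cF\times\cG\times\cW$ and with $u=(Q'-Q)_+$,
\begin{equation}\tag{T1}\label{T1}
\hE\Big[w\,u\Big(r+\gamma\ell(g,V(s'))-Q-\frac{u}{4H}\Big)\Big]\le2^8H^3\xi.
\end{equation}
A wrong dual function only lowers the expectation of the left side. This is why one correct dual function is enough. The factor $u$ keeps overestimates from canceling underestimates. Let $\cF_1$ be the set of $Q\in\cF$ for which $(Q,V_Q)$ passes.

\textbf{The value is not too high where the candidate claims to go.} A weight $w$ describes a claimed state occupancy
\[
\nu_w[\psi]=(1-\gamma)d_0[\psi]+\gamma\E[w\,\psi(s')].
\]
Let $\widehat\nu_w$ be the version with $\hE$ in place of $\E$. A pair $(Q,w)$ passes the second test if, for all $Q'\in\cF_1$,
\begin{equation}\tag{T2}\label{T2}
\widehat\nu_w\big[(Q-Q')_+^2(\cdot,\pi_Q)\big]\le2^{13}H^4\xi.
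\end{equation}

\textbf{The claimed occupancy loses no mass.} A pair $(Q,w)$ passes the third test if, for all $(Q',w')\in\cF\times\cW$ and with $q=(1-w/w')_+$,
\begin{equation}\tag{T3}\label{T3}
\widehat\nu_{w\wedge w'}\big[q(\cdot,\pi_Q\wedge\pi_{Q'})\big]-\hE\Big[w\,q\Big(1+\frac q{4H}\Big)\Big]\le48H\xi.
\end{equation}
Here $q=0$ where $w'=0$, and $\pi_Q\wedge\pi_{Q'}$ is the pointwise minimum, without normalization.

\subsection{Certified Robust Q-Selection}

\begin{algorithm}[H]
\caption{Certified Robust Q-Selection}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} offline data, classes $\cF,\cG,\cW$, radius $\rho$, confidence $\delta$.
\STATE Compute $\cF_1$ using \eqref{T1}.
\STATE Choose any $(\hQ,\hw)\in\cF_1\times\cW$ that passes \eqref{T2} and \eqref{T3}.
\STATE \textbf{Output:} $\hpi=\pi_{\hQ}$, or an arbitrary policy if no pair passes.
\end{algorithmic}
\end{algorithm}

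\begin{theorem}\label{thm:tv}
Consider a TV set of any radius $\rho\in[0,1]$, under Assumptions \ref{as:fail}, \ref{as:real}, \ref{as:cov}\textup{(a)} and \ref{as:stab}. With probability at least $1-\delta$, Algorithm~\ref{alg} returns a policy with
\[
J^{\pi^*}-J^{\hpi}\lesssim\frac{CH^{10}\log(2|\cF||\cG||\cW|/\delta)}{\tau^2N}.
\]
\end{theorem}

\begin{remark}
The bound does not involve $|\cS|$ or $\rho$, and the algorithm does not use $\tau$ or the logging policy. For an unregularized problem with no gap, use the entropy bonus with $\tau=\varepsilon/(2H\log|\cA|)$, where $\varepsilon\le1$. It changes each $J^\pi$ by at most $\varepsilon/2$. Hence $O(CH^{12}L\log^2|\cA|/\varepsilon^3)$ samples give an $\varepsilon$-optimal robust policy. As in \citet{zhan}, realizability and coverage then refer to the regularized optimum.
\end{remark}

The factor $C/(\tau^2N)$ cannot be improved.

\begin{proposition}\label{prop:tight}
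There is a universal $c>0$ with the following property. Let $\rho\in[0,1/4]$, $\gamma\ge1/2$, $C\ge8$, $\varepsilon,\tau\in(0,c]$ and $N\le cC/(\tau^2\varepsilon)$. There are classes of size at most four, and a family of TV instances with $\Omega=0$ satisfying the assumptions of Theorem~\ref{thm:tv}, such that every learner has $J^{\pi^*}-J^{\hpi}>\varepsilon$ with probability at least $1/8$ on some instance.
\end{proposition}

If more value functions are realizable, the first test alone is enough and stability is unnecessary. Given a finite policy class $\Pi$, write $V_{Q,\pi}=Q(\cdot,\pi)+\Omega(\cdot,\pi)$ and add $\log|\Pi|$ to $L$. Let $\hpi\in\Pi$ maximize
\[
\underline J(\pi)=\min\{d_0[V_{Q,\pi}]:Q\in\cF,\ (Q,V_{Q,\pi})\text{ passes \eqref{T1}}\}.
\]

\begin{theorem}\label{thm:pess}
Consider a TV set under Assumption~\ref{as:fail}, and suppose that $Q^\pi\in\cF$ for all $\pi\in\Pi$. With probability at least $1-\delta$,
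\[
J^{\pi}-J^{\hpi}\le32H^2\sqrt{CL/N}
\]
for every $\pi\in\Pi$ such that $\cG$ contains a dual function of $V^\pi$ and $w\mu=d^\pi$ for some $w\in\cW$.
\end{theorem}

\subsection{A Dichotomy for Other Divergences}

Other divergences let the adversary increase the probability of valuable transitions, and \eqref{eq:lip} fails. For $\alpha<1$ a different test is available. Given $\varepsilon\in(0,1]$, set
\[
k=\max\Big\{2,\frac1{1-\alpha}\Big\},\qquad\zeta=\frac{\tau\varepsilon^2}{128H^4}\Big(\frac{\varepsilon}{6H}\Big)^{2k}.
\]
For positive functions $Y(s,a)$ and $U(s)$, and with $z=Q'/Y$, define
\[
\Gamma(Y,U;Q',g)=z^k(r-Y)+\gamma z^{k-1}\ell\big(g,zU(s')\big),
\]
with $\Gamma=0$ where $z=0$. Say that $Q$ is \emph{admissible} if it is $\tau$-stable and
\[
\hE\big[w\,\Gamma(Q+\zeta,V_Q+\zeta;Q',g)\big]\le\zeta/2\quad\text{for all }(Q',g,w)\in\cF\times\cG\times\cW.
\]
Let $\hQ$ minimize $d_0[V_Q]$ over admissible $Q\in\cF$, and return $\hpi=\pi_{\hQ}$.

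\begin{theorem}\label{thm:cr}
Consider a $D_\alpha$ set with $\alpha<1$, under Assumptions \ref{as:fail}, \ref{as:real}, \ref{as:cov}\textup{(b)} and \ref{as:stab}. There is a constant $c_\alpha$, depending only on $\alpha$, such that $J^{\pi^*}-J^{\hpi}\le\varepsilon$ with probability at least $1-\delta$ whenever
\[
N\ge C^2L\Big(\frac{2H}{\rho\tau\varepsilon}\Big)^{c_\alpha}.
\]
\end{theorem}

\begin{theorem}\label{thm:hard}
Let $\alpha\ge1$ and $\rho\in(0,1/2]$. There are $c,\tau,\varepsilon>0$, depending only on $\alpha$ and $\rho$, such that for every integer $H\ge2$ there are classes of size at most four and a family of $D_\alpha$ instances with $\Omega=0$ having the following properties.
\begin{enumerate}
\item Assumptions \ref{as:fail}, \ref{as:real}, \ref{as:stab} and both versions of Assumption~\ref{as:cov} hold, with $C=2H+24$.
\item All instances share the same $\mu$, and $d^{\pi,P}\le C\mu$ for every policy $\pi$ and every $P\in\cP$.
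\item Every learner with $N\le e^{cH}/4$ has $J^{\pi^*}-J^{\hpi}>\varepsilon$ with probability at least $1/4$ on some instance.
\end{enumerate}
\end{theorem}

\begin{remark}
The first item of Theorem~\ref{thm:hard} gives polynomial sample complexity for ordinary MDPs, for TV sets, and for every order $\alpha<1$. The exponential cost is therefore caused by the choice of uncertainty set, and KL lies exactly at the threshold. In the hard instances even the conditional law of $V^*(s')$ given $(s,a)$ belongs to a class of size two, so another parametrization of the dual would not help.
\end{remark}

\subsection{Proof Sketch}

We outline Theorem~\ref{thm:tv}. Complete proofs of all results are in Appendices \ref{app:tools}--\ref{app:lower}.

\textit{Step 1:} By \eqref{eq:lip}, the positive part of $Q^*-\hQ$ obeys a \emph{linear} inequality under the nominal model. Thus \eqref{T1} shows that $\hQ$ is approximately at least $Q^*$ on the occupancy of $\pi^*$.\\
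\textit{Step 2:} By \eqref{T2}, $\hQ$ is approximately at most $Q^*$ on the occupancy claimed by $\hw$. Where the two occupancies overlap, stability forces the policies to nearly agree.\\
\textit{Step 3:} The occupancies start from the same distribution and can separate only where the policies disagree. Test \eqref{T3} turns this into a proof that the overlap contains almost all of $d^{\pi^*}$.\\
\textit{Step 4:} By \eqref{eq:lip} again, robust suboptimality is bounded by a nominal expectation.

Theorem~\ref{thm:cr} rests on a convexity inequality for the robust Bellman operator in the variable $-V^{1-k}$. For Theorem~\ref{thm:hard}, we place a hard estimation problem behind a decision that the nominal model almost never reaches but the adversary can.

\section{Conclusion}

Offline robust RL with TV, Hellinger or likelihood uncertainty is possible without completeness and with coverage of a single policy. With KL or chi-square uncertainty, the same representation assumptions require exponentially many samples in the horizon, even under full coverage.

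Several limitations remain. The algorithms are not computationally efficient, and we assume exact realizability and a fail-state. We have not optimized the power of $H$ in Theorem~\ref{thm:tv} or the exponent in Theorem~\ref{thm:cr}, which is large.

\appendix

\section{Useful Technical Results}\label{app:tools}

\begin{lemma}[Bernstein's inequality]\label{lem:bern}
Let $X$ be a function of one triple with $|X|\le b$. With probability at least $1-2e^{-L}$, for all $m\ge\E[X^2]/b$ and $\theta\in(0,1]$,
\[
|\hE X-\E X|\le\theta m+\frac{2bL}{\theta N}.
\]
\end{lemma}
\begin{proof}
The usual form bounds the deviation by $\sqrt{2\E[X^2]L/N}+4bL/(3N)$. The square root is at most $\theta m+bL/(2\theta N)$.
\end{proof}

\begin{lemma}\label{lem:energy}
If $w\mu=d^\pi$, then every $u:\cS\times\cA\to\mathbb R$ satisfies
\[
\E\big[w\,u\,(u-\gamma u(s',\pi))\big]\ge\frac{1}{2H}\Big(d^\pi[u^2]+d_0[u^2(\cdot,\pi)]\Big).
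\]
\end{lemma}
\begin{proof}
We have $u(s,a)u(s',\pi)\le\frac12u(s,a)^2+\frac12u^2(s',\pi)$. By \eqref{eq:flow}, $\gamma\E[w\,u^2(s',\pi)]=d^\pi[u^2]-(1-\gamma)d_0[u^2(\cdot,\pi)]$. Substituting gives the claim.
\end{proof}

\begin{lemma}\label{lem:hell}
For distributions $p,p'$, a function $\psi\ge0$ and policies $\pi,\pi'$:
\begin{enumerate}
\item[\textup{(a)}] $\sum_x(p(x)-p'(x))_+\psi(x)\le2h(p,p')\sqrt{p[\psi^2]}$;
\item[\textup{(b)}] $p[\psi]\le2p'[\psi]+2\|\psi\|_\infty h^2(p,p')$;
\item[\textup{(c)}] $h^2(\bar d^\pi,\bar d^{\pi'})\le4H^2\,\E_{s\sim\bar d^{\pi'}}h^2(\pi(\cdot|s),\pi'(\cdot|s))$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), use $(p-p')_+\le2\sqrt p\,|\sqrt p-\sqrt{p'}|$ and Cauchy--Schwarz. For (b), use $p\le2p'+2(\sqrt p-\sqrt{p'})^2$.

For (c), let $x=h(\bar d^\pi,\bar d^{\pi'})$ and let $y^2$ be the expectation on the right. By \eqref{eq:flow}, joint convexity of $h^2$ and data processing, $x\le\sqrt\gamma\,h(d^\pi,d^{\pi'})$. The triangle inequality through the distribution $\bar d^{\pi'}(s)\pi(a|s)$ gives $h(d^\pi,d^{\pi'})\le x+y$. Since $1-\sqrt\gamma\ge1/(2H)$, we get $x\le2Hy$.
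\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dual}]
For TV, this is Proposition~1 of \citet{rfqi} with $\min V=0$. Values $g>2H$ do not increase the objective, and the case $\rho=0$ is immediate.

For $D_\alpha$, write $p^o=P^o_{s,a}$ and first let $\alpha<1$. We claim that
\begin{equation}\label{eq:primal}
\sigma_{s,a}(V)=\min\{p^o[tV]:t\ge0,\ p^o[t]\le1,\ p^o[\varphi(t)]\le\rho\}.
\end{equation}
Any $p\in\cP_{s,a}$ gives the feasible point $t=p/p^o$ on the support of $p^o$, and $p^o[tV]\le p[V]$. Conversely, a feasible $t$ gives $p=tp^o+(1-p^o[t])\delta_{s_f}$. It lies in $\cP_{s,a}$ because $\varphi$ is decreasing, and $p[V]=p^o[tV]$.

A constant $t$ slightly below one is strictly feasible. Hence strong duality holds, with attained multipliers $\eta$ and $\lambda$ for the last two constraints. The dual objective is $p^o[\ell(g,V)]$. Its maximum is nonnegative, so evaluating the Lagrangian at $t=1$ and $t=1/2$ gives $\lambda\le2H/\rho$ and $\eta\le2H+2\lambda\varphi(1/2)$. Both bounds are at most $\Lambda$.

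For $\alpha\ge1$, the mass constraint is $p^o[t]=1$, its multiplier is unrestricted, and $t=1$ is a Slater point.
\end{proof}

\section{Proofs of Theorems~\ref{thm:tv} and~\ref{thm:pess}}

Apply Lemma~\ref{lem:bern} to the random part of each statistic in \eqref{T1}--\eqref{T3}, for every choice of functions from the classes. For Theorem~\ref{thm:pess}, apply it to \eqref{T1} for every $\pi\in\Pi$ as well. By the choice of $L$, all these bounds hold together with probability at least $1-\delta$. We work on this event.

\begin{lemma}[The first test]\label{lem:first}
Let $(Q,V)$ be one of the tested pairs.
\begin{enumerate}
\item[\textup{(a)}] If $Q=r+\gamma\sigma(V)$, then $(Q,V)$ passes \eqref{T1}.
\item[\textup{(b)}] Suppose that $Q^\pi\in\cF$, that $\cG$ contains a dual function $g$ of $V^\pi$, and that $w\mu=d^\pi$ for some $w\in\cW$. If $(Q,V)$ passes \eqref{T1} and $V\ge V_{Q,\pi}$, then $u=(Q^\pi-Q)_+$ satisfies
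\[
d^\pi[u^2]+4d_0[u^2(\cdot,\pi)]\le2^{12}H^4\xi.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
For any challenger $(Q',g,w)$, let $Z$ be the variable averaged in \eqref{T1} and let $m=\E[wu^2]$. The factor in parentheses has absolute value at most $4H$, and $u\le2H$. So $|Z|\le16CH^2$ and $\E Z^2\le16CH^2m$. Lemma~\ref{lem:bern} with $\theta=1/(8H)$ gives
\begin{equation}\label{eq:dev1}
|\hE Z-\E Z|\le\frac m{8H}+2^8H^3\xi.
\end{equation}

(a) By Proposition~\ref{prop:dual}, $r+\gamma\ell(g,V(s'))-Q$ has nonpositive conditional mean given $(s,a)$. Hence $\E Z\le-m/(4H)$, and \eqref{eq:dev1} implies \eqref{T1}.

(b) Use the challenger $(Q^\pi,g,w)$. Since $V\ge V_{Q,\pi}$, we have $(V^\pi-V)_+\le u(\cdot,\pi)$. Also $Q^\pi=r+\gamma\E[\ell(g,V^\pi(s'))\mid s,a]$. By \eqref{eq:lip},
\[
\E[r+\gamma\ell(g,V(s'))-Q\mid s,a]\ge Q^\pi-Q-\gamma\E[u(s',\pi)\mid s,a].
\]
Multiply by $wu\ge0$, note that $u(Q^\pi-Q)=u^2$, and apply Lemma~\ref{lem:energy}. With $m_0=d_0[u^2(\cdot,\pi)]$ this gives $\E Z\ge m/(4H)+m_0/(2H)$. Together with \eqref{T1} and \eqref{eq:dev1}, it yields $m/(8H)+m_0/(2H)\le2^9H^3\xi$.
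\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:pess}}]
By Lemma~\ref{lem:first}(a), $\underline J(\pi')\le J^{\pi'}$ for all $\pi'\in\Pi$. Let $\pi$ be a comparator as in the statement, and let $Q$ attain $\underline J(\pi)$. Part (b) and Cauchy--Schwarz give $J^\pi-\underline J(\pi)\le d_0[u(\cdot,\pi)]\le32H^2\sqrt\xi$. Finally, $J^{\hpi}\ge\underline J(\hpi)\ge\underline J(\pi)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:tv}}]
Write $d^*=d^{\pi^*}$ and $\nu^*=\nu_{w^*}$. By \eqref{eq:flow}, $\nu^*=\bar d^{\pi^*}$.

\textit{Step 1: the true solution passes.} By Lemma~\ref{lem:first}, $Q^*\in\cF_1$ and
\begin{equation}\label{eq:low}
d^*[(Q^*-Q)_+^2]\le2^{12}H^4\xi\quad\text{for all }Q\in\cF_1.
\end{equation}
Let $\psi$ be a function tested in \eqref{T2}. The variable $(1-\gamma)d_0[\psi]+\gamma w\psi(s')$ lies in $[0,4CH^2]$. Lemma~\ref{lem:bern}, applied to it with $\theta=1/2$, gives
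\begin{equation}\label{eq:dev2}
|\widehat\nu_w[\psi]-\nu_w[\psi]|\le\tfrac12\nu_w[\psi]+16H^2\xi.
\end{equation}
By \eqref{eq:low} and \eqref{eq:dev2}, $(Q^*,w^*)$ passes \eqref{T2}.

Now consider \eqref{T3} when either the candidate or the challenger is $(Q^*,w^*)$. Let $\widehat T$ be its left side and $T$ the expectation of $\widehat T$. Put $m=d^*[q^2]$, $\tilde w=w\wedge w'\le w^*$ and $\tilde\pi=\pi_Q\wedge\pi_{Q'}\le\pi^*$. Since $wq=\tilde wq$, the random part of $\widehat T$ is the average of
\[
X=\gamma\tilde w\,q(s',\tilde\pi)-\tilde wq\big(1+q/(4H)\big).
\]
This is a difference of two nonnegative terms. Therefore $|X|\le3C$ and
\[
\E X^2\le C\gamma\E[w^*q^2(s',\pi^*)]+2C\,\E[w^*q^2]\le3Cm,
\]
where the last step uses \eqref{eq:flow}. Lemma~\ref{lem:bern} with $\theta=1/(8H)$ gives
\begin{equation}\label{eq:dev3}
|\widehat T-T|\le\frac m{8H}+48H\xi.
\end{equation}
If the candidate is $(Q^*,w^*)$, then $T\le\nu^*[q(\cdot,\pi^*)]-d^*[q]-m/(4H)=-m/(4H)$. So this pair also passes \eqref{T3}, and the algorithm finds some pair $(\hQ,\hw)$.

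\textit{Step 2: the policies agree on the overlap.} Let $\nu=\nu_{\hw\wedge w^*}$, so that $\nu\le\nu^*$ and $\nu\le\nu_{\hw}$. Define
\begin{align*}
A(s)&=(Q^*-\hQ)_+^2(s,\pi^*),&\mathsf h(s)&=h(\hpi(\cdot|s),\pi^*(\cdot|s)),\\
B(s)&=(\hQ-Q^*)_+^2(s,\hpi),&R(s)&=V^*(s)-Q^*(s,\hpi)-\Omega(s,\hpi).
\end{align*}
By \eqref{eq:low}, $\nu[A]\lesssim H^4\xi$. By \eqref{T2} with $Q'=Q^*$ and \eqref{eq:dev2}, $\nu[B]\lesssim H^4\xi$. Stability gives $\tau\mathsf h^2\le R\le2H$. Because $\hpi$ is greedy for $\hQ$,
\begin{equation}\label{eq:omega}
\Omega(s,\pi^*)-\Omega(s,\hpi)\le\hQ(s,\hpi)-\hQ(s,\pi^*).
\end{equation}
Use \eqref{eq:omega}, then $xy\le x_+y_++(-x)_+(-y)_+$, and then Lemma~\ref{lem:hell}(a):
\[
R(s)\le\sum_a\big(\pi^*(a|s)-\hpi(a|s)\big)\big(Q^*(s,a)-\hQ(s,a)\big)\le2\mathsf h(s)\big(\sqrt{A(s)}+\sqrt{B(s)}\big).
\]
Thus $R^2\le8\mathsf h^2(A+B)\le8R(A+B)/\tau$, and
\begin{equation}\label{eq:overlap}
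\nu[R]\lesssim H^4\xi/\tau,\qquad\nu[\mathsf h^2]\lesssim H^4\xi/\tau^2.
\end{equation}

\textit{Step 3: the overlap is large.} Apply \eqref{T3} to the candidate $(\hQ,\hw)$ and the challenger $(Q^*,w^*)$. Here $q=(1-\hw/w^*)_+$ and $\hw\wedge w^*=w^*(1-q)$. Consequently
\begin{equation}\label{eq:split}
\nu^*[\psi]=\nu[\psi]+\gamma\E[w^*q\,\psi(s')]\quad\text{for all }\psi.
\end{equation}
Keep the notation $m=d^*[q^2]$. We have $\hpi\wedge\pi^*=\pi^*-(\pi^*-\hpi)_+$. Equation \eqref{eq:split}, Lemma~\ref{lem:hell}(a), Cauchy--Schwarz and $\nu\le\nu^*$ give
\[
\nu[q(\cdot,\hpi\wedge\pi^*)]\ge d^*[q]-\gamma\E[w^*q\,q(s',\pi^*)]-2\sqrt{m\,\nu[\mathsf h^2]}.
\]
Moreover $\E[\hw q]=d^*[q]-m$ and $\E[\hw q^2]\le m$. By Lemma~\ref{lem:energy},
\[
T\ge\E\big[w^*q\,(q-\gamma q(s',\pi^*))\big]-\frac m{4H}-2\sqrt{m\,\nu[\mathsf h^2]}\ge\frac m{4H}-2\sqrt{m\,\nu[\mathsf h^2]}.
\]
Combining this with \eqref{T3} and \eqref{eq:dev3},
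\[
\frac m{8H}\le2\sqrt{m\,\nu[\mathsf h^2]}+96H\xi\le\frac m{16H}+16H\nu[\mathsf h^2]+96H\xi.
\]
By \eqref{eq:overlap}, $m\lesssim H^6\xi/\tau^2$. Since $q\le(1-q)+2q^2$, equation \eqref{eq:split} implies $\nu^*[\psi]\le2\nu[\psi]+2\|\psi\|_\infty m$ for $\psi\ge0$. Therefore
\begin{equation}\label{eq:star}
\nu^*[\mathsf h^2]\lesssim H^6\xi/\tau^2,\qquad\nu^*[R]\lesssim H^7\xi/\tau^2.
\end{equation}

\textit{Step 4: robust performance.} Since $V^*\ge V^{\hpi}$, Proposition~\ref{prop:dual} and \eqref{eq:lip} give $\sigma_{s,a}(V^*)-\sigma_{s,a}(V^{\hpi})\le P^o_{s,a}[V^*-V^{\hpi}]$. Hence
\[
V^*(s)-V^{\hpi}(s)\le R(s)+\gamma\sum_a\hpi(a|s)P^o_{s,a}[V^*-V^{\hpi}].
\]
Integrating against $\bar d^{\hpi}$ and using \eqref{eq:flow} gives $J^{\pi^*}-J^{\hpi}\le H\bar d^{\hpi}[R]$. Lemma~\ref{lem:hell}(b,c) and \eqref{eq:star} now yield
\[
J^{\pi^*}-J^{\hpi}\le H\big(2\nu^*[R]+16H^3\nu^*[\mathsf h^2]\big)\lesssim H^{10}\xi/\tau^2.\qedhere
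\]
\end{proof}

\section{Proof of Theorem~\ref{thm:cr}}

Let $\kappa=1/(1-\alpha)\le k$. For $x\ge0$ and $y>0$, define
\[
\Theta(x,y)=\frac{x^ky^{1-k}-x}{k-1}.
\]
Then $\Theta(0,y)=0$, and $\Theta(x,y)=\int_y^x(x/v)^k\,dv$ for $x>0$. In particular $\Theta(x,y)\ge x-y$. The function $\Theta$ is jointly convex, positively homogeneous and zero on the diagonal. It follows that, for every positive function $Y$,
\begin{equation}\label{eq:sub}
\Theta\big(V^*(s),\,Y(s,\pi^*)+\Omega(s,\pi^*)\big)\le\sum_a\pi^*(a|s)\,\Theta\big(Q^*(s,a),Y(s,a)\big).
\end{equation}

Fix $g=(\lambda,\eta)$. If $\lambda>0$ and $v+\eta>0$, the infimum defining $\ell(g,v)$ is attained uniquely at $t_g(v)=(\kappa\lambda/(v+\eta))^\kappa$, and $\partial_v\ell(g,v)=t_g(v)$. If $\lambda=0$, then $\ell(g,\cdot)=-\eta$ and we put $t_g=0$. When $\lambda>0$, the ratio $t_g(v)/t_g(x)$ is at most $(x/v)^k$ for $v\le x$ and at least $(x/v)^k$ for $v\ge x$, because $\eta\ge0$ and $\kappa\le k$. Integrating gives
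\begin{equation}\label{eq:curv}
\ell(g,y)\ge\ell(g,x)-t_g(x)\,\Theta(x,y)\qquad(y>0),
\end{equation}
whenever $x+\eta>0$ or $\lambda=0$.

\begin{lemma}\label{lem:convex}
Fix $(s,a)$, and take expectations over $s'\sim P^o_{s,a}$.
\begin{enumerate}
\item[\textup{(a)}] For every policy $\pi$, number $b>0$ and challenger $(Q',g)$, we have $\E\,\Gamma(Q^\pi+b,V^\pi+b;Q',g)\le0$.
\item[\textup{(b)}] For all positive $Y$ and $U$, we have $\E\,\Gamma(Y,U;Q^*,g^*)\ge\Theta(Q^*,Y)-\gamma P^*_{s,a}[\Theta(V^*,U)]$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Assume $z>0$, and let $t$ solve \eqref{eq:primal} for $V^\pi$. Substituting $t$ into the definition of $\ell$ and using feasibility gives
\[
\E\,\ell(g,z(V^\pi+b))\le z\,\E[t(V^\pi+b)]\le z(\sigma_{s,a}(V^\pi)+b).
\]
Hence $\E\Gamma\le z^k(\gamma-1)b\le0$.

(b) Write $\sigma=\sigma_{s,a}(V^*)$. If $z=0$, then $Q^*(s,a)=0$ and $\sigma=0$. So $P^*_{s,a}$ is supported on $\{V^*=0\}$, and both sides vanish.

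Suppose $z>0$. Write $g^*(s,a)=(\lambda,\eta)$ and $t^*=t_{g^*}(V^*)$. We first check that
\begin{equation}\label{eq:ratio}
P^*_{s,a}=t^*P^o_{s,a}\quad\text{on }\{V^*>0\}.
\end{equation}
If $\lambda=0$, then $0\le\sigma=-\eta\le0$, and both sides of \eqref{eq:ratio} are zero. Let $\lambda>0$. The ratio $P^*_{s,a}/P^o_{s,a}$ solves \eqref{eq:primal}, and $P^*_{s,a}$ puts no mass on states of positive value outside the nominal support. The ratio therefore minimizes the Lagrangian at every state of that support. Since $\varphi$ is strictly decreasing, this forces $V^*+\eta>0$ there, and the ratio equals $t^*$. This proves \eqref{eq:ratio}.

We may now apply \eqref{eq:curv} with $x=V^*(s')$ and $y=zU(s')$. Note that
\[
z^{k-1}\Theta(V^*,zU)=\Theta(V^*,U)+\frac{1-z^{k-1}}{k-1}V^*,
\]
and that $\E\,\ell(g^*,V^*)=\E[t^*V^*]=\sigma$. With $\beta=(kz^{k-1}-1)/(k-1)$, we obtain
\[
z^{k-1}\E\,\ell(g^*,zU)\ge\beta\sigma-P^*_{s,a}[\Theta(V^*,U)].
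\]
Young's inequality gives $\beta\le z^k$, so $z^kr\ge\beta r$. Since $r+\gamma\sigma=Q^*$ and $zY=Q^*$,
\[
\E\Gamma\ge(\beta-z^{k-1})Q^*-\gamma P^*_{s,a}[\Theta(V^*,U)].
\]
Finally, $(\beta-z^{k-1})Q^*=Q^*(z^{k-1}-1)/(k-1)=\Theta(Q^*,Y)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:cr}}]
\textit{Step 1: concentration.} Taking $t=1$ shows that $\ell(g,v)\le v$. At $x=k\Lambda$ we have $t_g(x)\le1$. Since $\varphi\ge0$ on $(0,1]$, this gives $\ell(g,x)\ge-2\Lambda$. By \eqref{eq:curv},
\[
-2\Lambda-(k\Lambda)^kv^{1-k}\le\ell(g,v)\le v\qquad(v>0).
\]
In the admissibility tests, $Y$ and $U$ lie in $[\zeta,3H]$ and $z\le2H/\zeta$. Hence
\[
|\Gamma|\le M:=(6H+2\Lambda)(2H/\zeta)^k+(k\Lambda/\zeta)^k.
\]
For a suitable $c_\alpha$, the assumed sample size is at least $8C^2M^2L/\zeta^2$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ every tested average is within $\zeta/2$ of its mean. We work on this event. By Lemma~\ref{lem:convex}(a), $Q^*$ is admissible. Thus $d_0[V_{\hQ}]\le d_0[V^*]$.

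\textit{Step 2: the policies agree under the worst-case model.} Let $d=d^{\pi^*,P^*}$, with state marginal $\bar d$, and let $\mathsf h(s)=h(\hpi(\cdot|s),\pi^*(\cdot|s))$. Put $Y=\hQ+\zeta$ and $U=V_{\hQ}+\zeta$. The test against $(Q^*,g^*,w^*)$ and Lemma~\ref{lem:convex}(b) give
\begin{equation}\label{eq:crtest}
d[\Theta(Q^*,Y)]-\gamma\,\E_{(s,a)\sim d}P^*_{s,a}[\Theta(V^*,U)]\le\zeta.
\end{equation}
Since $\hQ$ is $\tau$-stable, $U\ge Y(\cdot,\pi^*)+\Omega(\cdot,\pi^*)+\tau\mathsf h^2$. Also $\partial_y\Theta(x,y)=-(x/y)^k$ and $U\le3H$. So \eqref{eq:sub} implies
\[
d[\Theta(Q^*,Y)]\ge\bar d[\Theta(V^*,U)]+\tau(3H)^{-k}\,\bar d[(V^*)^k\mathsf h^2].
\]
Substitute this into \eqref{eq:crtest} and use \eqref{eq:flow}:
\[
(1-\gamma)d_0[\Theta(V^*,U)]+\tau(3H)^{-k}\,\bar d[(V^*)^k\mathsf h^2]\le\zeta.
\]
We have $d_0[\Theta(V^*,U)]\ge d_0[V^*-U]\ge-\zeta$. Therefore
\begin{equation}\label{eq:crh}
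\bar d[(V^*)^k\mathsf h^2]\le2(3H)^k\zeta/\tau.
\end{equation}

\textit{Step 3: robust performance.} Now put $Y=Q^{\hpi}+\varepsilon/2$ and $U=V^{\hpi}+\varepsilon/2$. The two parts of Lemma~\ref{lem:convex} give $\Theta(Q^*,Y)\le\gamma P^*_{s,a}[\Theta(V^*,U)]$ at every $(s,a)$. The TV distance is at most the Hellinger distance, so \eqref{eq:omega} gives
\[
Y(s,\pi^*)+\Omega(s,\pi^*)\le U(s)+4H\mathsf h(s).
\]
The left side and $U(s)$ are both at least $\varepsilon/2$. By \eqref{eq:sub} and the formula for $\partial_y\Theta$,
\[
\Theta(V^*(s),U(s))\le\gamma\sum_a\pi^*(a|s)P^*_{s,a}[\Theta(V^*,U)]+4H\Big(\frac{2V^*(s)}{\varepsilon}\Big)^k\mathsf h(s).
\]
Integrate against $\bar d$ and use \eqref{eq:flow}, Cauchy--Schwarz and \eqref{eq:crh}:
\[
J^{\pi^*}-J^{\hpi}-\frac\varepsilon2\le d_0[\Theta(V^*,U)]\le4H^2\Big(\frac2\varepsilon\Big)^k\bar d[(V^*)^k\mathsf h]\le4H^2\Big(\frac{6H}\varepsilon\Big)^k\sqrt{\frac{2\zeta}\tau}=\frac\varepsilon2.\qedhere
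\]
\end{proof}

\section{Proofs of Theorem~\ref{thm:hard} and Proposition~\ref{prop:tight}}\label{app:lower}

Let $\langle v\rangle$ denote a state that pays $v$ and moves to $s_f$. Unless stated otherwise, a state has one action and zero reward.

Both constructions use a \emph{pool}: a set of $2n$ state names, identified with $\{0,1\}\times[n]$ by a uniformly random bijection that the learner does not know. Suppose that at most $N$ pool states are drawn, with independent uniform indices in $[n]$. The indices are distinct with probability at least $1-N^2/n$. Given that they are distinct, the observed names form a uniformly random sequence of distinct names, whichever halves the states came from.

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:hard}}]
\textit{Constants.} Since $\alpha\ge1$, the adversary cannot leave the nominal support. Choose $p\in(0,1/2)$ so small that $D_\alpha(\Ber(0),\Ber(p))\le\rho$. At a state with two successors, the adversary can then remove a branch of probability $p$. More precisely, it can give that branch any probability in an interval $[0,\bar p]$ with $\bar p\ge p$.

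Let $m(a)=\min\{b:D_\alpha(\Ber(b),\Ber(a))\le\rho\}$. We have
\[
D_\alpha(\Ber(0),\Ber(2/3))=\frac{3^{\alpha-1}-1}{\alpha(\alpha-1)}>\frac12,
\]
because $3^x-1\ge x+x^2/2$. At $\alpha=1$ the value is $\log3$. Thus $m(2/3)>0$. Mixing both arguments equally with $\Ber(0)$ and using joint convexity gives $m(1/3)\le m(2/3)/2$. With $\gamma=1-1/H$, put
\[
v_1=\gamma^3m(2/3),\qquad v_2=\gamma^3m(1/3),\qquad\Delta=\frac{v_1-v_2}2\ge\frac{m(2/3)}{32},\qquad e=v_1-\frac\Delta4.
\]

\textit{The instances.} There are two kinds of instance, 1 and 2. Each has shared states $s_f,\langle1\rangle,\langle\gamma\rangle,\langle e\rangle,z$, and $n$ disjoint copies of the states $c_1,\dots,c_{H+1},c',x,x',y,y'$. Within a copy:
\begin{itemize}
\item For $j\le H$, $c_j$ moves to $\langle1\rangle$ with probability $p$ and to $c_{j+1}$ otherwise.
\item The gate $c_{H+1}$ moves to $x$ with probability $p$ and to $\langle e\rangle$ otherwise. The gate $c'$ does the same with $x'$ in place of $x$.
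\item At $x$, the action \emph{go} moves to $y$. The action \emph{stop} pays $v_2+\Delta$ and moves to $s_f$. The state $x'$ is the same with $y'$ in place of $y$.
\end{itemize}
The two kinds differ only in the following transitions.
\begin{center}
\begin{tabular}{c|ccc}
&$y$&$y'$&$z$\\\hline
Kind 1&$\frac23\langle\gamma\rangle+\frac13s_f$&$\frac23z+\frac13s_f$&$\langle1\rangle$\\[2pt]
Kind 2&$\frac13\langle\gamma\rangle+\frac23s_f$&$\frac13\langle\gamma\rangle+\frac23z$&$s_f$
\end{tabular}
\end{center}
The copies of $y$ and of $y'$ form the two halves of a pool. An instance is specified by its kind and by the bijection of the pool.

Define $\omega$ by $\omega=(1-\omega)(\gamma(1-p))^H$, so that $\omega\le\min\{1/2,e^{-pH}\}$ (here $e^{-pH}$ is the exponential). The initial distribution selects a uniform copy, and starts at $c'$ with probability $\omega$ and at $c_1$ otherwise. The data distribution gives mass $\omega$ to $z$. It gives mass $(1-\omega)/(H+12)$ to each of the other $H+12$ types of state-action pair, divided equally among copies. It does not depend on the instance.

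\textit{Coverage.} Under any policy and any $P\in\cP$, a pair in a given copy has occupancy at most $1/n$, and a shared state has occupancy at most one. The state $z$ is reachable only from a start at $c'$, so its occupancy is at most $\omega$. This proves item 2.

\textit{Realizability.} We have $V^*(z)=\gamma$ in kind 1 and $V^*(z)=0$ in kind 2. So at \emph{every} pool state, $V^*(s')$ has the law of $\gamma\Ber(2/3)$ in kind 1 and of $\gamma\Ber(1/3)$ in kind 2. By Proposition~\ref{prop:dual}, $Q^*$ and a choice of $g^*$ depend only on the kind. In kind $i$, \emph{go} has value $v_i$. Thus \emph{go} is optimal in kind 1 and \emph{stop} in kind 2, with gap $\Delta$. Stability holds with $\tau=m(2/3)/64$.

In kind 2, $\pi^*$ never enters the pool. In kind 1, the worst-case model moves from both gates to $\langle e\rangle$, because $e<v_1$, so $d^{\pi^*,P^*}$ vanishes on the pool. Under the nominal model, the choice of $\omega$ gives the two gates equal occupancy, so $d^{\pi^*,P^o}$ is constant on the pool. Both density ratios therefore depend only on the kind. This proves item 1 with $|\cF|,|\cG|\le2$ and $|\cW|\le4$.

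\textit{No policy is good for both kinds.} The state $\langle1\rangle$ is better than every chain state, so the adversary removes all exits from the chain. In each copy,
\[
V^\pi(c_1)=\gamma^{H+1}\big(e-\bar p\,(e-V^\pi(x))_+\big).
\]
Let $\theta$ be the probability of \emph{go} at $x$. If $\theta\le1/2$, then in kind 1 we have $V^\pi(x)\le e-\Delta/4$ and $V^*(x)>e$. If $\theta>1/2$, then in kind 2 we have $V^\pi(x)\le V^*(x)-\Delta/2$ and $V^*(x)<e$. The losses at $c_1$ in the two kinds therefore sum to at least $\gamma^{H+1}p\Delta/4\ge p\Delta/32$. Averaging over $d_0$, the two suboptimalities of any policy sum to at least $p\Delta/64$. Neither depends on the bijection. With $\varepsilon=2^{-13}p\,m(2/3)$, no policy is $\varepsilon$-optimal for both kinds.

\textit{The data do not reveal the kind.} Draw the bijection uniformly. A sample from the pool has its successor uniform on $\{\langle\gamma\rangle,z,s_f\}$ in both kinds. By the property of pools, the two data laws can be coupled to agree unless a copy index repeats or some sample starts at $z$. Their TV distance is at most $N^2/n+N\omega$. For $N\le\exp(pH)/4$ and $n\ge\exp(2pH)$, this is at most $1/2$. The two failure probabilities then sum to at least $1/2$. So one kind, with some bijection, has failure probability at least $1/4$. This proves item 3 with $c=p$.
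\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:tight}}]
Take $c=2^{-24}$, $\omega=256\varepsilon$ and $\theta=32\tau$. There are two pools $Y_1,Y_2$, with first halves $U_1,U_2$, and two hidden indices $b,b'\in\{1,2\}$. The initial distribution is $\omega\delta_{s_0}+(1-\omega)\delta_{s_f}$.

At $s_0$, action $j\in\{1,2\}$ moves to a uniform state of $U_j$ with probability $\frac12+\theta\mathbf 1\{j=b\}$, and to $s_f$ otherwise. States in $U_{3-b}$ move to a state $z$. All other pool states move to $\langle\gamma(1-\rho)\rangle$. At $z$, action $b'$ moves to $\langle1\rangle$ and the other action moves to $s_f$.

The TV adversary moves mass $\rho$ from the best successors to $s_f$. Thus $V^*(z)=\gamma(1-\rho)$, and $V^*$ equals $v=\gamma^2(1-\rho)^2\ge9/64$ on both pools. Also
\[
Q^*(s_0,j)=\gamma v\big(\tfrac12-\rho+\theta\mathbf 1\{j=b\}\big).
\]
The action gaps at $s_0$ and $z$ are at least $2\tau$. The largest successor value is a dual maximizer at every pair. Hence $Q^*$ and $g^*$ depend only on $(b,b')$.

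Let $\mu$ give mass $\omega/C$ to each $(s_0,j)$. It gives mass $1/8$ to each of $U_b$, $Y_{3-b}\setminus U_{3-b}$ and $\langle\gamma(1-\rho)\rangle$, uniformly within each set. The remaining mass, at least $3/8$, goes to $s_f$. The ratio $d^{\pi^*}/\mu$ is at most $C$. We may extend it as a constant from $U_b$ to $Y_b$, since $\mu$ vanishes on $Y_b\setminus U_b$, and set it to zero on the other $\mu$-null pairs. It then depends only on $b$. All assumptions hold with classes of size at most four.

Draw $b$, $b'$ and the bijections uniformly. No sample starts at $z$, so the data are independent of $b'$. Unless a pool index repeats, they depend on $b$ only through the two Bernoulli parameters at $s_0$. The corresponding KL divergence is at most $8\theta^2\omega/C$ per sample. By Pinsker's inequality, the data laws for $b=1$ and $b=2$ are within TV distance $\sqrt{4N\theta^2\omega/C}+N^2/n$. This is at most $1/2$ when $n\ge4N^2$.

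Hence, with probability at least $1/4$, the output gives weight at least $1/2$ to action $3-b$ at $s_0$. Given this, with probability at least $1/2$ it gives weight at least $1/2$ to the wrong action at $z$. When both occur, its suboptimality is at least
\[
\omega\cdot\tfrac12\cdot\gamma(\tfrac12-\rho)\cdot\tfrac v2\ge\tfrac{9}{2048}\,\omega>\varepsilon.
\]
Some fixed instance therefore has failure probability at least $1/8$.
\end{proof}

\section{Related Works}\label{app:related}

\textbf{Offline RL:} Our assumptions are robust counterparts of those of \citet{zhan}, \citet{chenjiang} and \citet{uehara}. The pessimistic rule in Theorem~\ref{thm:pess} follows \citet{jianghuang}. \citet{liu} show that $Q^*$-realizability and completeness alone do not suffice under partial coverage. Pairwise comparison of value functions appears in \citet{bvft}, and testing Bellman residuals against auxiliary functions is developed by \citet{zanette}. Lemma~\ref{lem:energy} is a form of the weighted contraction of \citet{tvr}. Occupancy weighting is used to avoid completeness in non-robust policy evaluation by \citet{vdl}. Selecting the smallest admissible value, as in Theorem~\ref{thm:cr}, is the principle of approximate linear programming \citep{alp}. The states $y,y',z$ in the proof of Theorem~\ref{thm:hard} adapt the planted construction of \citet{foster}. In their non-robust setting a realizable density ratio would remove the difficulty. Our chain and gates preserve it while both ratios are realizable.

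\textbf{Robust RL:} The use of a dual function class, and the observation that a fail-state allows errors to be propagated under the nominal model, are due to \citet{rfqi}. \citet{lu} study the role of such a condition in online learning. \citet{he} prove online lower bounds driven by states that are rare under the nominal model and likely under the adversary. \citet{bennett} combine value, dual and density-ratio estimates for robust policy evaluation. \citet{gcp} convexify entropy-regularized RMDPs by an exponential change of variables. Lemma~\ref{lem:convex} uses a power change of variables and does not regularize the adversary.

\textbf{This work:} The new ingredients are the one-sided tests \eqref{T1}--\eqref{T3} with the overlap argument, the test based on Lemma~\ref{lem:convex}, and the construction that separates $\alpha\ge1$ from $\alpha<1$.

\end{document}
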